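\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\ML}{\mathrm{ML}}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\EMC}{\mathrm{EMC}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Linear-Size Cascades in Active Community Detection:\\ Maximum Likelihood on Two-Community Block Models\\ of Large Degree and Bounded SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Active learners based on model change ask for the label that is expected to move their estimate the most. We determine the order of this change for the exact maximum-likelihood (ML) labeling of the two-community Stochastic Block Model on $n$ nodes. We assume that the signal-to-noise ratio (SNR) is bounded and that the average degree lies between a large constant and a small multiple of $n$. On both sides of the detection threshold, with probability arbitrarily close to one, there is a positive fraction of node pairs whose two true labels force the ML labeling to change on order $n$ nodes. Strictly below the threshold the change is essentially as large as possible. Two labels change almost half of the labeling with probability bounded away from zero. A large constant number of labels, at nodes fixed in advance, makes the ML labeling nearly orthogonal to any given unsupervised estimate with probability close to one.
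\end{abstract}

\section{Introduction}

In active community detection a learner sees a network and may ask for the community of a few nodes. The standard test case is the Stochastic Block Model (SBM). With two communities and constant degree, the graph alone allows better than random guessing exactly when its SNR exceeds one \cite{Mas,MNS1,MNS2}. A vanishing fraction of random labels does not lower this threshold \cite{KMS}. Query rules have been studied experimentally \cite{Moore}, by the methods of statistical physics \cite{CSZ}, and for exact recovery \cite{Gadde,Basu}.

Kushnir and Mirabelli \cite{KM} proposed to query by Maximal Expected Model Change (MEMC). Their learner approximates the ML labeling under the constraints given by the known labels, and looks for the query that would alter this approximation the most. They explain its behavior by \emph{cascades}, in which one answer flips many estimated labels. Their branching calculation treats successive flips as independent. It raises the possibility of cascades of order $n$ below the threshold, and they expect none above it. This leaves open the basic question about their criterion: how far does one label move the likelihood maximizer?

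We answer this question for two communities, bounded SNR and large average degree, which may be constant. The first label only fixes the names of the communities. Theorem \ref{thm:one} shows that the second changes the ML labeling on order $n$ nodes, for a positive fraction of the choices of the two nodes. This holds above the threshold as well as below it. Theorem \ref{thm:two} gives the size of the change strictly below the threshold. It reaches $(\frac12-\eps)n$, where $n/2$ is the largest possible value. Moreover, a bounded number of new labels at fixed nodes essentially erases the previous estimate.

Avalanches of the size of the system are predicted by the physics of mean-field spin glasses \cite{LMW,Per}. The closest rigorous result that we know for a single constraint is due to Chatterjee \cite{ChaEA}. In the Edwards--Anderson model on a box of side $L$, reversing the relative sign across a typical bond moves at least order $L$ spins in expectation. Theorems on disorder chaos \cite{Cha,CHL,CP} show that optimal or typical configurations move macroscopically when a fixed fraction of the disorder is perturbed. They yield distant configurations whose energy is within $o(n)$ of the optimum. One label, however, changes the normalized log-likelihood by a bounded amount. We therefore need competitors within $O(1)$ of the optimum, in a sparse graph with planted communities. The usual comparison with Gaussian disorder \cite{CH,DMS} has an error much larger than this, so we work on the graph itself and use that comparison only at leading order.

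Sections \ref{sec:sbm} and \ref{sec:mc} define the model and the model change. Section \ref{sec:main} states the results and outlines the arguments. Complete proofs are in the appendix.

\section{SBM and the Likelihood Function}\label{sec:sbm}

\begin{definition}
(SBM) The true labels $X_1,\dots,X_n$ are independent and uniform on $\{\pm1\}$. Given $X$, the entries $A_{ij}$, $i<j$, of the adjacency matrix are independent Bernoulli$(p_{ij})$ variables. Here $p_{ij}=p=a/n$ if $X_i=X_j$, and $p_{ij}=q=b/n$ otherwise, with $0<q<p<1$. We put
\[
d=\frac{a+b}2,\qquad \delta=d^{-1/2},\qquad \SNR=\frac{(a-b)^2}{2(a+b)}.
\]
\end{definition}

The log-likelihood of a labeling $x\in\{\pm1\}^n$ is an increasing affine function of
\begin{equation}\label{eq:H}
H(x)=\delta\sum_{i<j}(A_{ij}-\tau)x_ix_j,\qquad
\tau=\log\frac{1-q}{1-p}\Big/\log\frac{p(1-q)}{q(1-p)}.
\end{equation}
This is a rescaling of the quadratic form used in \cite{KM}. The number $\tau$ is the mean of the probability density on $[q,p]$ proportional to $1/(s(1-s))$.

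For vectors we write $u\cdot v=\sum_iu_iv_i$, $\ip uv=u\cdot v/n$ and $\|u\|^2=\ip uu$. For matrices, $\|Q\|^2=n^{-2}\sum_{i,j}Q_{ij}^2$. The letter $Z$ denotes a standard Gaussian variable.

\section{Semi-Supervised ML and Model Change}\label{sec:mc}

For a set $L$ of queried nodes, let $\ML(L)$ be the set of maximizers of $H$ among the labelings that agree with $X$ on $L$. Exchanging the names of the communities should not count as a change. We therefore use
\[
\dist(x,x')=\tfrac n2\big(1-|\ip x{x'}|\big),
\]
which is the Hamming distance from $x$ to the nearer of $x'$ and $-x'$.

\begin{definition}
(Model change) Let $\sigma$ be a uniformly chosen element of $\ML(\emptyset)$. For nodes $i\ne j$, put
\[
\MC(i,j)=\min_{x\in\ML(\{i,j\})}\dist(x,\sigma),\qquad \EMC(i,j)=\E[\MC(i,j)\mid A,\sigma].
\]
\end{definition}

One of $\pm\sigma$ belongs to $\ML(\{i\})$. So $\MC(i,j)$ is the effect of the single query $j$, once $i$ has been labeled as an anchor. Because of the minimum, it counts only the change that the answer forces, and none that is due to ties.

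\section{Cascade Analysis}\label{sec:main}

\subsection{The case of arbitrary bounded SNR}

\begin{theorem}\label{thm:one}
(Linear cascades) For every $\Lambda<\infty$ and $\eps>0$ there are $c>0$ and $d_0$ such that the following holds whenever $\SNR\le\Lambda$ and $d_0\le d\le n/d_0$. With probability at least $1-\eps$, at least $cn^2$ pairs of nodes satisfy $\MC(i,j)\ge cn$.
\end{theorem}

\begin{corollary}\label{cor:one}
(Maximal expected model change) The constants in Theorem \ref{thm:one} can be chosen so that also
\[
\Pp\big(\MC(1,2)\ge cn\big)\ge c\qquad\text{and}\qquad
\Pp\Big(\max_{i\ne j}\EMC(i,j)\ge cn\Big)\ge1-\eps .
\]
\end{corollary}

\noindent\textbf{Proof sketch:} Lemma \ref{lem:valley} provides a labeling $\sigma'$ far from $\pm\sigma$ with $H(\sigma)-H(\sigma')$ bounded. Take two nodes whose relative label is wrong in $\sigma$ and right in $\sigma'$. After they are queried, the ML labeling must move far unless a small change flips one of them at lower cost. Lemma \ref{lem:reinforce} shows that for a positive fraction of the nodes no such cheap change exists. We now state these two lemmas.

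\begin{definition}
(Arrays) Fix $\beta\ge1$ and let $\eta\le1/2$. An \emph{$\eta$-array} consists of the following.
\begin{itemize}
\item A partition of $[n]$ into a set $L$ of at most $\eta n$ nodes with prescribed labels, and one or two \emph{blocks} of at least $n/3$ nodes each.
\item A symmetric matrix $J$ with zero diagonal. Its entries $J_e$, $e=\{i,j\}$, are independent and centered, with $|J_e|\le\eta$ and $|n\E J_e^2-1|\le\eta$.
\item A deterministic symmetric matrix $B$ with $|B_e|\le\beta/n$.
\end{itemize}
We require $B$ and the law of $J$ to be invariant under permutations within a block. The array is \emph{null} if it has one block and $|B_e|\le\eta/n$.
\end{definition}

For an array let $H(x)=\sum_{i<j}(J_{ij}+B_{ij})x_ix_j$. A labeling is \emph{admissible} if it has the prescribed values on $L$. Let $\sigma=\sigma(J)$ maximize $H$ over admissible labelings, with ties broken by an independent uniformly random order $\prec$. The \emph{deficit} of $x$ is $D(x)=H(\sigma)-H(x)$.

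Suppose $X$ has both communities of size at least $n/3$. Given $X$, the SBM is an array with $L=\emptyset$, $J_{ij}=\delta(A_{ij}-p_{ij})$ and $|B_{ij}|\le\delta(p-q)=2\sqrt{\SNR}/n$. Its parameter $\eta$ tends to zero when $d\to\infty$, $d/n\to0$ and the SNR is bounded.

A \emph{$K$-copy} $J'$ of $J$ is obtained by resampling each entry independently with probability $K/n$. Different copies use independent orders. Put
\[
Q_K=\E\big[\sigma(J')\sigma(J')^T\mid J\big].
\]

\begin{lemma}\label{lem:valley}
(Competing labelings) For every $\beta$ and $\eps>0$ there are $K,R<\infty$, $\theta\in(0,1)$ and $\eta_0>0$ such that every $\eta$-array with $\eta\le\eta_0$ has these properties.
\begin{enumerate}
\item[(a)] If the array is null, then $\E\|Q_K\|^2\le\eps$.
\item[(b)] If $L=\emptyset$, then with probability at least $1-\eps$ some labeling $x$ has $D(x)\le R$ and $|\ip x\sigma|\le\theta$.
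\end{enumerate}
\end{lemma}

We return to the SBM with $L=\emptyset$ and fix $\theta,\gamma\in(0,1)$ and $R>0$. Let $\sigma'$ maximize $H$ subject to $|\ip{\sigma'}\sigma|\le\theta$, with ties broken by $\prec$. We use the following terms.
\begin{itemize}
\item The \emph{group} of node $i$ is $U(i)=\{l:\sigma_l=\sigma_i,\ \sigma'_l=\sigma'_i\}$.
\item The eight sets on which $(\sigma_l,\sigma'_l,X_l)$ is constant are the \emph{cells}. A cell is \emph{large} if it has at least $\gamma n$ nodes.
\item Node $i$ is \emph{$R$-locked} if every $x$ with $D(x)\le R$ has $x_l=x_i$ for all but at most $\gamma n/3$ nodes $l\in U(i)$.
\item The \emph{reinforced} graph $A^i$ is obtained by joining $i$ to each non-neighbor $l\in U(i)\setminus\{i\}$ independently with probability $T\delta p_{il}$.
\end{itemize}

\begin{lemma}\label{lem:reinforce}
(Reinforcement) Given $\Lambda,\theta,\gamma,R,\eps$, there are $T\ge1$, $C_T$ and $d_0$ such that the following holds for $\SNR\le\Lambda$ and $d_0\le d\le n/d_0$, conditionally on any $X$ with both communities of size at least $n/3$.
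\begin{enumerate}
\item[(a)] Passing from $A$ to $A^i$ preserves $\sigma$, $\sigma'$ and $D(\sigma')$, and decreases no deficit.
\item[(b)] There are events $\mathcal S_i$ on which $i$ is $R$-locked in $A^i$, and an event $\mathcal G$ determined by $(A,\prec)$ with $\Pp(\mathcal G)\ge1-\eps$. On $\mathcal G$, at least half of the nodes of each large cell satisfy $\Pp(\mathcal S_i\mid A,\prec)\ge1/2$.
\item[(c)] For every $i$ and every set $\mathcal A$, $\ \Pp\big(\mathcal S_i,\ (A^i,\prec)\in\mathcal A\big)\le C_T\,\Pp\big((A,\prec)\in\mathcal A\big)$.
\end{enumerate}
\end{lemma}

\subsection{The SNR $<1$ case}

\begin{theorem}\label{thm:two}
(Cascades of maximal size) For every $\Lambda<1$ and $\eps>0$ there are $c>0$, $k_0$ and $d_0$ such that the following holds whenever $\SNR\le\Lambda$ and $d_0\le d\le n/d_0$.
\begin{enumerate}
\item[(a)] $\Pp\big(\MC(1,2)\ge(\tfrac12-\eps)n\big)\ge c$.
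\item[(b)] Let $m\ge0$, $k\ge k_0$ and $m+k\le\sqrt n$. Let $z$ be a labeling computed by any, possibly randomized, rule from $A$ and $X_1,\dots,X_m$. With probability at least $1-\eps$, every $x\in\ML(\{1,\dots,m+k\})$ satisfies $\dist(x,z)\ge(\tfrac12-\eps)n$.
\end{enumerate}
\end{theorem}

In (b) one may take $z\in\ML(\{1,\dots,m\})$. Then $k_0$ further labels replace the current ML labeling by a nearly orthogonal one, and $k_0$ depends neither on $n$ nor on $d$.

These cascades are not corrections. Fix $a$, $b$ and the number $k$ of labels, and let $n\to\infty$. The estimate is then one of $2^k$ labelings computed from the graph. Each of them has vanishing overlap with $X$ when $\SNR<1$ \cite{MNS1}. A large model change is therefore no evidence of a gain in accuracy.

\medskip\noindent\textbf{Proof sketch:} A bounded likelihood ratio transfers events of high probability from the graph without communities to the SBM. For (a), Lemma \ref{lem:valley}(a) gives a competitor nearly orthogonal to $\sigma$, and we reinforce both queried nodes. For (b), we compare two independent sets of answers on the same graph. We condition on enough of the graph to determine the second estimate. The edges of the queried nodes still act on the first estimate as independent random signs. The next lemma then shows that all labelings of bounded deficit that we consider have the same overlap with the second estimate. By Lemma \ref{lem:valley}(a), this overlap is near zero.

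\begin{lemma}\label{lem:shift}
(Common overlap) Let $(\xi_e)_{e\in I}$ be independent and centered, with $|\xi_e|\le\eta\le1$, variances $s_e^2$, and $V=\sum_es_e^2\ge1$. Let $F(\xi)=\max_\alpha(c_\alpha+\xi\cdot Y^\alpha)$ for finitely many $c_\alpha\in\mathbb R$ and $Y^\alpha\in[-1,1]^I$. Put $D_\alpha=F(\xi)-c_\alpha-\xi\cdot Y^\alpha$. Then for deterministic $u\in[-1,1]^I$ and $\theta\in(0,1]$, and any random indices $\alpha,\alpha'$,
\[
\frac1V\,\E\Big|\sum_es_e^2u_e(Y_e^\alpha-Y_e^{\alpha'})\Big|
\le2\theta+\frac{\E(D_\alpha+D_{\alpha'})}{\theta\sqrt V}+\frac\eta V\,\E\big[\xi\cdot(Y^\alpha+Y^{\alpha'})\big].
\]
\end{lemma}

The proof combines convexity with a variance bound, in the spirit of Aizenman and Wehr \cite{AW}.

\subsection{Competing labelings}

We now outline the proof of Lemma \ref{lem:valley}. The maximizer of a $K$-copy has deficit $O(K)$. Producing competitors by resampling is an idea of Chatterjee \cite{Cha}. The difficulty is to show that the maximizer moves when $K$ is bounded. We study the part of it that does not move, represented by a column $w$ of $Q_K$. A cavity computation in the style of \cite{MPV} shows that $w$ attains the Gaussian comparison bound for the quadratic form $w^TJw$. We then show that this bound cannot be attained in the two cases of interest.

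For a law $\nu$ on $[-1,1]$ let $f_\nu$ be the nondecreasing function with $f_\nu(Z)\sim\nu$, and put $\Gamma(\nu)=\E[Zf_\nu(Z)]$. The distance $W_2(\nu,\nu')=(\E(f_\nu(Z)-f_{\nu'}(Z))^2)^{1/2}$ metrizes weak convergence of these laws, which form a compact space. The \emph{profile} of $u\in[-1,1]^n$ is the list $(\nu_\ell)$ of the empirical laws of its coordinates in the blocks. If block $\ell$ has $\alpha_\ell n$ nodes, put $\Gamma(u)=\sum_\ell\alpha_\ell\Gamma(\nu_\ell)$.

\begin{lemma}\label{lem:identity}
(The stable part) Consider a sequence of arrays with $\eta\to0$, and a sequence $R\to\infty$. Along a subsequence there is $K\to\infty$ with $K\le\sqrt R$ such that $Q=Q_K$ has these properties.
\begin{enumerate}
\item[(a)] If $\sigma^1,\sigma^2$ are the maximizers of two conditionally independent $K$-copies of $J$, then $\ip{\sigma^1}{\sigma^2}^2-\|Q\|^2\to0$ in probability.
\item[(b)] For $r\notin L$, the $r$-th column $w$ of $Q$ satisfies $\frac1n\E[w^TJw]=2\,\E\big[\|w\|\Gamma(w)\big]+o(1)$.
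\end{enumerate}
\end{lemma}

Call a profile \emph{unstable} in either of two cases:
\begin{enumerate}
\item[(i)] there is one block, and its law has mean zero and positive variance;
\item[(ii)] all its laws are supported on $\{\pm1\}$, and at least one is not a point mass.
\end{enumerate}

\begin{lemma}\label{lem:strict}
(Strict comparison) Consider a sequence of arrays with $\eta\to0$ and convergent $\alpha_\ell$. For every compact set of unstable profiles there are a neighborhood $\mathcal U$ of it and $c>0$ such that
\[
\E\sup_{u\in[-1,1]^n}\Big(\tfrac1nu^TJu-2\|u\|\Gamma(u)+c\,\one\{\text{the profile of $u$ is in }\mathcal U\}\Big)_+\to0 .
\]
\end{lemma}

The proof uses the one-step case of Guerra's bound \cite{Gue}, in the form given in \cite{ASS}. Case (i) reflects the fact that the Parisi measure in zero field has the origin in its support \cite{AC}. Case (ii) is the de Almeida--Thouless instability, as in \cite{Ton}.

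\subsection{Degree regimes and limitations}

Both theorems are uniform over $d_0\le d\le n/d_0$. They cover sparse graphs of large constant degree, and graphs of logarithmic degree with bounded SNR. They do not cover small degrees, more than two communities, or the exact recovery regime, where the SNR diverges. The constants come from compactness arguments and are not explicit. The results concern the exact ML labeling, and not the semidefinite relaxation by which \cite{KM} approximate it. Finally, Corollary \ref{cor:one} optimizes over the first two queries only, and the nodes in Theorem \ref{thm:two} are fixed in advance.

\appendix
\section{Proofs}

\subsection{Preliminaries}

Constants $C,c$ may depend on $\beta$ or $\Lambda$. Limits are taken along sequences of arrays with $\eta\to0$, which forces $n\to\infty$. Write $F(J)=H(\sigma)$, and $Y_e=\sigma_i\sigma_j$ for $e=\{i,j\}$. Let $\E_e$ integrate over the entry $e$, and $\E_i$ over row $i$. Let $W$ be symmetric with zero diagonal and independent $N(0,1/n)$ entries. Put $\|J\|_*=\max_{u,v\in[-1,1]^n}u^TJv$.

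\begin{lemma}\label{lem:lead}
\begin{enumerate}
\item[(a)] $\E\|J\|_*\le Cn$.
\item[(b)] Let $S(J)=\sup_{u,v\in[-1,1]^n}(u^TJv+\phi(u,v))$, where $\phi$ is deterministic, bounded above, and not identically $-\infty$. Then $\E|S(J)-\E S(W)|=o(n)$, uniformly in $\phi$.
\item[(c)] $\E\sup_{u,v\in[-1,1]^n}\big(\frac1n|u^TJv|-3\|u\|\|v\|\big)\to0$.
\item[(d)] For null arrays and fixed $R,\eps$, with probability tending to one every admissible $x$ with $D(x)\le R$ has $|\ip x\one|\le\eps$.
\item[(e)] There is $c_0>0$ such that, if $L=\emptyset$, with probability tending to one $\|\sigma-x\|\ge c_0$ for every labeling $x$ that is constant on each block.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The maximum is attained at sign vectors. Use Bernstein's inequality and a union bound over the $4^n$ pairs.

(b) This is the Lindeberg argument of \cite{CH}. Rounding $u,v$ to a grid of mesh $\eps$, with $\phi$ replaced by its supremum on each grid cell, costs $C\eps n$ in expectation. Replacing the maximum by $\zeta^{-1}\log\sum\exp(\zeta\,\cdot)$ costs $Cn\log(1/\eps)/\zeta$. The second and third derivatives in an entry are then at most $C\zeta$ and $C\zeta^2$. So exchanging all the entries one at a time costs $C\eta n(\zeta+\zeta^2)$. Let $\eta\to0$, then $\zeta\to\infty$, then $\eps\to0$. Finally, $\mathrm{Var}\,S(J)\le Cn$ by the Efron--Stein inequality.

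(c) Take $\phi=-3n\|u\|\|v\|$ in (b), and use $\E(\|W\|_{\rm op}-3)_+\to0$.

(d) By (c), dropping $B$ and the constraints on $L$ changes the maximum by $o(n)$. By (b) it suffices to show that the constraint $\ip x\one\ge\eps$ lowers $\E\max_x\frac12x^TWx$ by order $n$. Let $G_N$ be the unconstrained expected maximum on $N$ nodes, with entries of variance $1/n$. Deleting the last node from the maximizer and using symmetry gives $G_{N+1}-G_N\le2G_{N+1}/(N+1)\le C$ for $N\le2n$.

Add $\lceil s^2n\rceil$ nodes, $s\le1$, and give them the label $+1$. They create independent Gaussian fields of standard deviation at least $s$. The sign symmetry of $W$ lets us replace each field by its absolute value. Jensen's inequality then gives
\[
\E\max_x\big(\tfrac12x^TWx+\tfrac s2\,x\cdot\one\big)\le G_n+C\lceil s^2n\rceil .
\]
Take $s$ to be a small multiple of $\eps$.

(e) Let $x^*$ maximize $h(x)=\sum_{i<j}B_{ij}x_ix_j$. Flip each $i\le n/2$ with $x_i^*\sum_{j>n/2}W_{ij}x_j^*\le-\beta-1$. A linear number of nodes is flipped in expectation. Each flip gains at least $2\beta+2$ from the terms joining the two halves, and loses at most $2\beta$ from $h$. The terms within each half still have mean zero. By (b), $F(J)\ge h(x^*)+cn$ with probability tending to one, and then $\sigma^TJ\sigma\ge2cn$. Each of the at most four labelings in the statement has $x^TJx=o(n)$ in probability. Apply (c).
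\end{proof}

\begin{lemma}\label{lem:entry}
Let $\tilde J$ be $J$ with the entry $e$ resampled, and keep the same order $\prec$.
\begin{enumerate}
\item[(a)] $\E[J_eY_e]=\E\big[|J_e-\tilde J_e|\one\{\sigma(\tilde J)\ne\sigma(J)\}\big]$. Also $\sum_e\E[J_eY_e]\le Cn$, and $\E|\sum_{e\ni i}J_eY_e|\le C$ for $i\notin L$.
\item[(b)] For $i\notin L$, $\ \sum_{e\ni i}\E(F-\E_eF-J_e\E_eY_e)^2\le C\eta$.
\item[(c)] For a $K$-copy $J'$, the deficit with respect to $J$ satisfies $\E D(\sigma(J'))\le CK$.
\end{enumerate}
\end{lemma}

\begin{proof}
Changing $J_e$ does not affect comparisons between labelings with the same value of $x_ix_j$. So if $\sigma$ changes, then $Y_e$ changes, and it does so in the direction of $J_e$. Put $\zeta_e=|J_e-\tilde J_e|\one\{\sigma(\tilde J)\ne\sigma(J)\}$. Then $(J_e-\tilde J_e)(Y_e-\tilde Y_e)=2\zeta_e$. This gives the identity in (a), even conditionally on $\prec$ and the other entries. The bounds follow from $\sum_i|(J\sigma)_i|\le\|J\|_*$ and symmetry within blocks.

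Next, $F(J)-F(\tilde J)-(J_e-\tilde J_e)\tilde Y_e$ lies in $[0,2\zeta_e]$. Average over $\tilde J_e$ and use the conditional identity. The $e$-th term in (b) is at most $C\E\zeta_e^2\le C\eta\,\E[J_eY_e]$, which proves (b).

Finally $\E F(J)=\E F(J')$, so $\E D(\sigma(J'))=\sum_e\E[(J'_e-J_e)Y_e(J')]=\frac Kn\sum_e\E[J_eY_e]$.
\end{proof}

\subsection{Theorem \ref{thm:one} and Corollary \ref{cor:one}}

\begin{proof}
We obtain failure probability $5\eps$, which suffices. Except with probability $\eps$, both communities have at least $n/3$ nodes. Condition on such an $X$. Take $R,\theta$ from Lemma \ref{lem:valley}(b), and define $\sigma'$ with this $\theta$. By that lemma and Lemma \ref{lem:lead}(e), except with probability $2\eps$ we have $D(\sigma')\le R$ and $\|\sigma\pm X\|\ge c_0$.

On this event, if $\gamma$ is small in terms of $\theta$ and $c_0$, there are large cells $\mathcal C,\mathcal C'$ with
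\begin{equation}\label{eq:cells}
\sigma'_i\sigma'_j=X_iX_j\ne\sigma_i\sigma_j\qquad(i\in\mathcal C,\ j\in\mathcal C').
\end{equation}
Otherwise $\sigma_lX_l$ would be a function of $\sigma'_lX_l$ on the large cells. Then $\sigma$ would be within Hamming distance $8\gamma n$ of one of $\pm\sigma',\pm X$.

Let $c\le\gamma/3$. Call $i$ \emph{$R$-firm} if every $x$ with $D(x)\le R$ that differs from $\sigma$ on at most $cn$ nodes has $x_i=\sigma_i$. Suppose $i\in\mathcal C$ and $j\in\mathcal C'$ are $R$-firm, and let $x\in\ML(\{i,j\})$. By \eqref{eq:cells}, one of $\pm\sigma'$ satisfies both constraints, so $D(\pm x)\le R$. Also $x_ix_j\ne\sigma_i\sigma_j$. Hence $\dist(x,\sigma)>cn$. It remains to bound the probability of the event $\mathcal B$ that some large cell has fewer than $cn$ nodes that are $R$-firm.

Apply Lemma \ref{lem:reinforce} with $R+1$ in place of $R$. Its constants do not depend on $c$. An $(R+1)$-locked node of a large cell is $(R+1)$-firm. Indeed, for each relevant $x$ some $l\in U(i)$ has both $x_l=x_i$ and $x_l=\sigma_l=\sigma_i$.

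Fix $(A,\prec)\in\mathcal B\cap\mathcal G$ and a cell witnessing $\mathcal B$. For each node $l$ that is not $R$-firm, fix a labeling $x^l$ that shows this. Choose $i$ uniformly from $[n]$ and reinforce it. The probability that $x^l_i\ne\sigma_i$ is at most $c$. If $x^l_i=\sigma_i$, the deficit of $x^l$ grows by at most $2\delta\cdot T\delta p\cdot cn\le4Tc$ in expectation. So $l$ is $(R+1)$-firm in $A^i$ with probability at most $5Tc$. By Markov's inequality, there are more than $40Tcn/\gamma$ such nodes $l$ with probability at most $\gamma/8$. On the other hand, with probability at least $\gamma/4$ the node $i$ lies in the witnessing cell and $\mathcal S_i$ occurs.

Put $c'=c+40Tc/\gamma$. Let $\mathcal A_i$ be the event that $i$ is $(R+1)$-firm and its cell contains at most $c'n$ such nodes. Every $(A,\prec)$ lies in at most $8c'n$ of the events $\mathcal A_i$. Lemma \ref{lem:reinforce}(c) now gives
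\[
\frac\gamma8\,\Pp(\mathcal B\cap\mathcal G)\le\frac1n\sum_i\Pp\big(\mathcal S_i,\ (A^i,\prec)\in\mathcal A_i\big)\le8C_Tc'.
\]
For small $c$ we get $\Pp(\mathcal B)\le2\eps$. This proves the theorem with $c^2$ in place of $c$.

The first claim of the corollary follows because the nodes are exchangeable. For the second, apply the theorem with $\eps/2$. With probability at least $1-\eps$, its event has conditional probability at least $1/2$ given $(A,\sigma)$. In that case the average of $\EMC(i,j)$ over all pairs is at least $c^2n/2$.
\end{proof}

\subsection{Lemma \ref{lem:reinforce}}

\begin{proof}
Let $\xi_l$ indicate that the edge $\{i,l\}$ is added. Both $\sigma$ and $\sigma'$ gain $\delta$ from each added edge, and no labeling gains more. This proves (a), and shows that the new deficit of $x$ is
\begin{equation}\label{eq:newdef}
D(x)+\delta\sum_l\xi_l(1-x_ix_l).
\end{equation}

We first bound the width of the symmetric set $S=\{x:D(x)\le R\}$. Add an extra node to the smaller community, and let $g$ be its centered and rescaled row. Put $\omega=\E[\max_{x\in S}g\cdot x\mid A]$. The extra node raises the maximum of $H$ by at least $\max_{x\in S}g\cdot x-R-\beta$. It raises it by at most the contribution of that node to the new maximizer. The mean of this contribution is at most $C$, by Lemma \ref{lem:entry}(a) on $n+1$ nodes. Hence $\E\omega\le R+C$.

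Let $\mathcal G$ be the event that $\omega\le C_1$, $\|J\|_*\le C_1n$, and the graph has at most $nd$ edges. For $C_1$ and $d_0$ large, $\Pp(\mathcal G)\ge1-\eps$. On $\mathcal G$, at least half of the nodes $i$ of each large cell have degree at most $8d/\gamma$ and satisfy $\sum_{l\in U(i)}J_{il}\le4C_1/\gamma$. Fix such a node.

The group $U(i)$ consists of two cells. On the eligible nodes of one cell, the $\xi_l$ have a common mean $\pi$, and the edges to the extra node have a common mean $p'$. For large $d_0$ we have $\pi\le p'\le1/2$. Couple them so that $\xi_l=1$ implies that $l$ is joined to the extra node. Then $\E[g_l\mid\xi]=\delta(\xi_l-\pi)(1-p')/(1-\pi)$ on these nodes. The other coordinates of $g$ are independent of this coupling and have mean zero. Jensen's inequality, applied to each cell, gives
\[
\E\Big[\max_{x\in S}\Big|\delta\sum_l(\xi_l-\E\xi_l)x_l\Big|\ \Big|\ A,\prec\Big]\le4\omega .
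\]
Also $\delta\sum_l\xi_l$ has mean at most $2T$ and variance at most $2T\delta\le1$. So with probability at least $3/4$, the last term of \eqref{eq:newdef} is within $16C_1+4$ of its mean for all $x\in S$. If $x_l\ne x_i$ for more than $\gamma n/3$ nodes of $U(i)$, this mean is at least $T\gamma/4$ for large $d_0$. Choose $T$ with $T\gamma/4>R+16C_1+4$. Then $i$ is $R$-locked in $A^i$ with probability at least $3/4$.

Let $\mathcal S_i$ be the event that $i$ is $R$-locked in $A^i$ and
\[
\delta\sum_{l\in U(i)\setminus\{i\}}(A^i_{il}-p_{il})\le4C_1/\gamma+8T .
\]
Since $\delta\sum_l\xi_l\le8T$ with probability at least $3/4$, (b) follows.

For (c), fix $\prec$ and an outcome $A^+$ of $A^i$ on $\mathcal S_i$. By (a), every graph leading to $A^+$ has the same group $U=U(i)$ as $A^+$. Keep this $U$ fixed, and sum the transition probabilities over all starting graphs. This can only increase the sum, and it gives
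\[
\frac{\Pp(A^i=A^+\mid\prec)}{\Pp(A=A^+)}\le\prod_{l\in U\setminus\{i\}}\big(1+T\delta(A^+_{il}-p_{il})\big)\le e^{T(4C_1/\gamma+8T)}=:C_T .\qedhere
\]
\end{proof}

\subsection{Theorem \ref{thm:two}}

\begin{proof}
\textbf{Change of measure.} Let $\mathbb Q$ be the law under which $A$ is an Erd\H os--R\'enyi graph with edge probability $d/n$, and the labels on $L$ are uniform and independent of $A$. We keep the function $H$ of \eqref{eq:H}. The description of $\tau$ as a mean gives $|\tau-d/n|\le C(p-q)^2n/d\le C/n$. So under $\mathbb Q$, given the labels on $L$, we have a null array.

Let $|L|\le\sqrt n$ and $\lambda=\SNR/(1-d/n)$. For large $d_0$, $\lambda$ is bounded away from one. Let $S$ be a sum of $n-|L|$ independent signs. Expanding in two independent completions $X,X'$ of the labels on $L$, the likelihood ratio of $(A,X_L)$ has second moment
\[
\E\prod_{i<j}\Big(1+\frac\lambda nX_iX_jX'_iX'_j\Big)\le\E e^{\lambda(|L|+S)^2/2n}=\E e^{\sqrt{\lambda/n}\,Z(|L|+S)}\le\E e^{|Z|+\lambda Z^2/2}\le C.
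\]
Hence every event $\mathcal A$ determined by $A$, $X_L$ and independent randomness satisfies
\begin{equation}\label{eq:transfer}
\Pp(\mathcal A)\le C\,\mathbb Q(\mathcal A)^{1/2}.
\end{equation}

\textbf{Part (a).} Take $L=\emptyset$, and define $\sigma'$ with $\theta=\min(\eps,\frac12)/11$. Two conditionally independent $K$-copies of $J$ are $K'$-copies of each other with $K'\le2K$. The mean squared overlap of their maximizers is $\E\|Q_K\|^2$. Apply Lemmas \ref{lem:valley}(a), \ref{lem:entry}(c) and \ref{lem:lead}(d) under $\mathbb Q$, and then \eqref{eq:transfer}. We obtain $R$ such that, with probability at least $0.9$ in the SBM,
\begin{equation}\label{eq:bal}
D(\sigma')\le R,\qquad\text{and}\qquad |\ip x\one|\le\theta\ \text{ whenever }D(x)\le R .
\end{equation}
Each group then has at least $n/5$ nodes. Take $\gamma\le\theta$ small in terms of $c_0$. With probability at least $0.8$, in addition, both communities have at least $n/3$ nodes and there are large cells $\mathcal C,\mathcal C'$ with equal $\sigma$, different $\sigma'$ and different $X$. Otherwise $X$ would be a function of $\sigma$ on the large cells, contrary to Lemma \ref{lem:lead}(e). Call this event $\mathcal E$, and choose the two cells as a function of $(\sigma,\sigma',X)$.

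Reinforcement preserves $\mathcal E$, the two cells, and the property of being $R$-locked. Let $i,j$ be independent uniform nodes. By Lemma \ref{lem:reinforce} with error $0.3$, the event that $\mathcal E$ holds and $i$ is an $R$-locked node of $\mathcal C$ has probability at least $c_1=\gamma/(8C_T)$. Apply the lemma again at $j$, with error $c_1/2$. With probability at least some $c>0$, this event holds and $j$ is an $R$-locked node of $\mathcal C'$.

In that case let $x\in\ML(\{i,j\})$. Since $\sigma'_i\sigma'_j=X_iX_j=-1$, we have $D(x)\le R$ and $x_i=-x_j$. On $U=U(i)\cup U(j)=\{l:\sigma_l=\sigma_i\}$, the labeling $x$ agrees with one of $\pm\sigma'$ except on at most $2\theta n$ nodes. By \eqref{eq:bal}, $|\sum_{l\in U}\sigma'_l|\le\theta n$. Therefore $|\ip x\sigma|=|\frac2n\sum_{l\in U}x_l-\ip x\one|\le11\theta$. Exchangeability gives (a).

\textbf{Part (b).} Let $L=\{1,\dots,m+k\}$. It suffices to consider sequences with $k,d\to\infty$ and $d/n\to0$. By \eqref{eq:transfer} we may work under $\mathbb Q$. Write $\sigma^y$ for the maximizer with labels $y$ on $L$.

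\emph{Step 1: a few edges do not affect relative labels.} Fix $y$ and let $\sigma=\sigma^y$. Call $l\notin L$ \emph{fragile} if some admissible $x$ with $D(x)\le8\delta$ has $x_ix_l\ne\sigma_i\sigma_l$ for at least $n/2$ nodes $i$. We show that this has probability $o(1)$.

By Lemma \ref{lem:lead}(d), we may assume that $\sigma$ and $x$ both have coordinate sum $o(n)$. We may also assume that $l$ has degree at most $2d$. Then at least $n/5$ non-neighbors $i$ of $l$ have $\sigma_i\sigma_l=-1$ and $x_ix_l=1$. Resample each entry of row $l$ with probability $1/d$. With probability at least $c$, the only effect is to add five edges to these nodes. Then $x$ gains $10\delta$ on $\sigma$, and the maximizer changes. On the other hand, resample the entries one at a time and use Lemma \ref{lem:entry}(a). The maximizer changes with probability at most $\frac1d\sum_{e\ni l}\E[J_eY_e]/\delta\le C\delta$. This proves the claim.

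If $D(x)\le8\delta$ and $x_lx_{l'}\ne\sigma_l\sigma_{l'}$ for $l,l'\notin L$, then one of $l,l'$ is fragile. This has two consequences. First, with probability $1-o(1)$ all maximizers $x$ have $\dist(x,\sigma)=o(n)$. Second, altering four entries of $A$ changes each difference of values of $H$ by at most $8\delta$. Hence, uniformly in $y$, in $l,l'\notin L$ and in the four entries,
\begin{equation}\label{eq:four}
\mathbb Q\big(\sigma_l\sigma_{l'}\text{ is the same for all $16$ values of the four entries}\big)=1-o(1).
\end{equation}

\emph{Step 2: two sets of answers.} Let $y'$ agree with $y$ on the first $m$ nodes and be independent of it on the next $k$. With probability $1-o(1)$ there are $k'=\lfloor k/3\rfloor$ disjoint pairs $(i,i')$ in $L$ with $y_i=1$, $y_{i'}=-1$ and $y'_i=y'_{i'}$. Fix $y$, $y'$ and these pairs. For $e=((i,i'),l)$ with $l\notin L$, put
\[
\xi_e=\delta(A_{il}-A_{i'l}),\qquad I=\{e:A_{il}+A_{i'l}=1\}.
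\]
Let $\pi=\mathbb Q(e\in I)$ and $N=\E|I|=(2+o(1))k'd$. Then $|I|/N\to1$ in probability.

Fix $K$ and a $K$-copy $J'$. Put $u=\sigma^{y'}(J)$, $x^1=\sigma^y(J)$ and $x^2=\sigma^y(J')$, with independent orders. We claim that for $x=x^1$ and $x=x^2$,
\begin{equation}\label{eq:repr}
\frac1N\sum_e(\one\{e\in I\}-\pi)u_lx_l\to0\qquad\text{and}\qquad\frac1{N\delta}\sum_e\xi_ex_l\to0\qquad\text{in }L^2 .
\end{equation}
Expand the squares. The terms with the same node $l$ contribute $O(1/N+1/n)$. A term with $l\ne l'$ is a centered function of four entries of $A$, multiplied by $u_lu_{l'}x_lx_{l'}$ or by $x_lx_{l'}$. The event that this multiplier is constant in the four entries does not depend on their values. On that event the term has mean zero. By \eqref{eq:four} its complement has probability $o(1)$. For $x^2$ we use here that altering four entries of $J$ alters at most four entries of $J'$. Each such term is thus $o(\pi^2/N^2)$, which proves \eqref{eq:repr}.

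Now condition on the sums $A_{il}+A_{i'l}$, on all the other edges, and on the order defining $u$. This determines $I$, and it determines $u$ because $y'_i=y'_{i'}$. The variables $\xi_e$, $e\in I$, are independent and uniform on $\{\pm\delta\}$. With labels $y$, the objective has the form $c_x+\sum_{e\in I}\xi_ex_l$. On the event $N/2\le|I|\le2N$, apply Lemma \ref{lem:shift} with $\eta=\delta$, $V=\delta^2|I|$, $u_e=u_l$, $\theta=k^{-1/4}$, and indices $x^1,x^2$. The deficit term tends to zero by Lemma \ref{lem:entry}(c). The last term tends to zero by the second limit in \eqref{eq:repr}. By the first limit we conclude that $\ip u{x^1}-\ip u{x^2}\to0$ in probability.

Given $J$, the labelings $u$ and $x^2$ are independent. So $\E\ip u{x^2}^2=\E[u^TQ_Ku]/n^2\le\E\|Q_K\|$. By Lemma \ref{lem:valley}(a) this is arbitrarily small for large $K$. Hence $\E\ip{\sigma^y}{\sigma^{y'}}^2\to0$.

Finally, let $P=\E[\sigma^y(\sigma^y)^T\mid A,y_1,\dots,y_m]$. We have shown that $\E\|P\|^2\to0$. Therefore $\E\ip z{\sigma^y}^2\le\E\|P\|\to0$. Step 1 extends the conclusion to all maximizers.
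\end{proof}

\subsection{Lemma \ref{lem:shift}}

\begin{proof}
Put $s=\theta\eta/\sqrt V$. To form $\xi^\pm$, redraw each coordinate of $\xi$ independently with probability $s$, from the law with density $1\pm u_e\xi_e/\eta$ relative to its original law. Then
\[
\E[\xi^\pm_e\mid\xi,\alpha,\alpha']=(1-s)\xi_e\pm\theta s_e^2u_e/\sqrt V .
\]
Bound $F(\xi^+)$ from below using whichever of $\alpha,\alpha'$ has the larger value of $\sum_es_e^2u_eY_e$. Bound $F(\xi^-)$ using the other index. This gives
\[
\E[F(\xi^+)+F(\xi^-)-2F(\xi)]\ge\frac\theta{\sqrt V}\,\E\Big|\sum_es_e^2u_e(Y^\alpha_e-Y^{\alpha'}_e)\Big|-\E(D_\alpha+D_{\alpha'})-s\,\E[\xi\cdot(Y^\alpha+Y^{\alpha'})].
\]
The law of $\xi^\pm$ has density $\ell^\pm=\prod_e(1\pm\theta u_e\xi_e/\sqrt V)$. In $\ell^++\ell^--2$ only the terms of even degree at least two remain. By orthogonality, this function has mean zero and second moment at most $4(\cosh\theta^2-1)\le4\theta^4$. By Efron--Stein, $\mathrm{Var}\,F\le V$. So the left side is at most $2\theta^2\sqrt V$. Divide by $\theta\sqrt V$.
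\end{proof}

\subsection{Lemma \ref{lem:valley}}

\begin{proof}
Suppose one of the assertions fails. Then there are a sequence of arrays with $\eta\to0$ and a sequence $R\to\infty$ such that (a) fails for $K=R$, or (b) fails for $R$ and $\theta=1-1/R$. Pass to a subsequence on which the number of blocks is constant, the $\alpha_\ell$ converge, and Lemma \ref{lem:identity} applies. Let $w$ be the column of $Q$ at any $r\notin L$. Substitute $u=w$ in Lemma \ref{lem:strict} and use Lemma \ref{lem:identity}(b). Every compact set of unstable profiles then has a neighborhood $\mathcal U$ with
\begin{equation}\label{eq:avoid}
\Pp(\text{the profile of $w$ is in }\mathcal U)\to0 .
\end{equation}

(a) We have $\ip w\one=\E[\sigma^1_r\ip{\sigma^1}\one\mid J]$, which tends to zero in probability by Lemma \ref{lem:lead}(d). Apply \eqref{eq:avoid} to the centered laws of variance at least $s$, for each $s>0$. By compactness, $\|w\|\to0$ in probability. Averaging over $r$ gives $\E\|Q_K\|^2\to0$. But $\E\|Q_K\|^2$ is nonincreasing in $K$, and $K\le R$. This is a contradiction.

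(b) Call a profile \emph{constant} if each of its laws is a point mass at $1$ or $-1$. Apply \eqref{eq:avoid} to the profiles supported on $\{\pm1\}$ whose distance from the constant profiles is at least a small multiple of $c_0$. By compactness there is $c_1\in(0,c_0^2/32)$ with the following property. Outside an event of vanishing probability, $\|w\|^2\ge1-c_1$ implies that $w$ is within $c_0/2$ of a labeling constant on blocks.

Now $\E[\|\sigma_r^1\sigma^1-w\|^2\mid J]=1-\|w\|^2$. So in that case $\sigma^1$ is within $3c_0/4$ of such a labeling with conditional probability at least $1/2$. By Lemma \ref{lem:lead}(e), $\Pp(\|w\|^2\ge1-c_1)\to0$. Averaging over $r$ and using Lemma \ref{lem:identity}(a), we get $\ip{\sigma^1}{\sigma^2}^2\le1-c_1/2$ with probability tending to one.

The first copy has the law of $J$, and the second is a $K'$-copy of it with $K'\le2\sqrt R$. By Lemma \ref{lem:entry}(c), the deficit of $\sigma^2$ in the first copy is at most $R$ with probability tending to one. This is again a contradiction.
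\end{proof}

\subsection{Lemma \ref{lem:identity}}

We need one more auxiliary result, proved in Section \ref{app:mono}. In its statement $\E_j$ integrates over the coordinate $g_j$.

\begin{lemma}\label{lem:mono}
Consider a sequence of vectors $g=(g_j)_{j<n}$ with independent centered coordinates, where $|g_j|\le\eta\to0$ and $|n\E g_j^2-1|\le\eta$. Let $\Phi$ be convex, with a subgradient $G(g)\in[-1,1]^{n-1}$, and let $\omega(g)\in[-1,1]$. Let $u\in[-1,1]^{n-1}$ and $\kappa$ be deterministic, with $\|u\|$ and $\kappa$ in a compact subset of $(0,\infty)$. Suppose that
\begin{equation}\label{eq:hyp}
\sum_j\E(\Phi-\E_j\Phi-g_j\E_jG_j)^2+\E\|G-\kappa\omega u\|^2+\frac1n\sum_j\E(\omega-\E_j\omega)^2+\eta\,\E|g\cdot G|\to0 .
\end{equation}
Then along a subsequence $(g\cdot u/\|u\|,\omega)$ converges in law to $(Z,f(Z))$ for a nondecreasing function $f$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:identity}]
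\emph{Step 1: the choice of $K$.} We use the spectral description of resampling \cite{BKS}. Write the orthogonal (Hoeffding) decomposition $\E[\sigma\sigma^T\mid J]=\sum_SM_S$ over sets $S$ of entries. Averaging over a $K$-copy multiplies the component at $S$ by $(1-K/n)^{|S|}$.

Place mass $\E\|M_S\|^2$ at the point $|S|/n$. The total mass is at most one, so along a subsequence this measure converges on $[0,\infty]$. Choose $K\to\infty$ so slowly that $K\le\min(\sqrt R,n^{1/4})$ and the mass of $[K^{-2},K^{-1/8}]$ tends to zero. Put $K_1=K^{1/4}$. Below this interval the multipliers for $K$ and $K_1$ both tend to one, and above it both tend to zero. Hence for a $K$-copy $J^1$,
\begin{equation}\label{eq:scales}
\E\|Q_{K_1}(J^1)-Q(J)\|^2\to0 .
\end{equation}

A set $S$ touches at most $2|S|$ nodes, and $\frac{2|S|}n(1-K/n)^{2|S|}\le1/K$. So $\frac1n\sum_i\E(Q_{jl}-\E_iQ_{jl})^2\le1/K$ for all $j,l$. By symmetry within blocks, for $i\notin L\cup\{r\}$ and $j\ne i$,
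\begin{equation}\label{eq:stable}
\E\|Q-\E_iQ\|^2+\E\|w-\E_iw\|^2+\E(w_j-\E_iw_j)^2\le C/K .
\end{equation}

\emph{Step 2: $Q$ has nearly rank one.} Let $\sigma^1,\sigma^2,\sigma^3$ be the maximizers of conditionally independent $K$-copies $J^1,J^2,J^3$. For $u,v\in\{\sigma^2,\sigma^3\}$ we claim that
\begin{equation}\label{eq:pure}
\ip{\sigma^1}u\ip{\sigma^1}v-u^TQv/n^2\to0\quad\text{in probability.}
\end{equation}
Let $I$ be the set of entries resampled in $J^1$, and let $\xi$ be their new values. Let $\sigma^*$ be the maximizer of a $K_1$-copy $J^*$ of $J^1$. Condition on $J,I,u,v$. Apply Lemma \ref{lem:shift} with $Y^x_{ij}=x_ix_j$, weights $(u_iv_j+u_jv_i)/2$, indices $\sigma^1,\sigma^*$, and $\theta=K^{-1/8}$.

Here $V/K\to1/2$ in probability, and we restrict to the event $V\ge K/3$. The set $I$ is independent of $(J^1,J^*)$. By Lemma \ref{lem:entry}, the deficit term has mean $O(K_1/(\theta\sqrt K))=o(1)$. Since $0\le\E[J^1_eY_e(J^*)]\le\E[J_eY_e]$, the last term has mean $O(\eta)$.

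Now apply Lemma \ref{lem:lead}(a) to the matrix with entries $(\one\{e\in I\}-K/n)/\sqrt K$. Uniformly in the labeling $x$, it shows that the weighted average over $I$ in Lemma \ref{lem:shift} equals $\ip xu\ip xv+o(1)$ in probability. Thus $\E|\ip{\sigma^1}u\ip{\sigma^1}v-\ip{\sigma^*}u\ip{\sigma^*}v|\to0$. Averaging over $\sigma^*$ and using \eqref{eq:scales} gives \eqref{eq:pure}.

Use \eqref{eq:pure} twice, the second time with the copies permuted. Up to errors that vanish in $L^1$,
\[
\ip{\sigma^1}{\sigma^2}^2\approx\frac{(\sigma^2)^TQ\sigma^2}{n^2}=\E[\ip{\sigma^2}{\sigma^3}^2\mid J,\sigma^2]\approx\E\Big[\frac{(\sigma^3)^TQ\sigma^3}{n^2}\Bigm|J\Big]=\|Q\|^2 .
\]
This is (a). Now take $u=\sigma^2$, $v=\sigma^3$ in \eqref{eq:pure} and compare second moments. With $N=Q/n$ we obtain $\E[(\mathrm{tr}N^2)^2-\mathrm{tr}N^4]\to0$. Let $\mu\mu^T$ be a top rank-one component of the positive semidefinite matrix $Q$. Then $\mu_i^2\le Q_{ii}=1$ and $\|Q-\mu\mu^T\|^4\le(\mathrm{tr}N^2)^2-\mathrm{tr}N^4$. So $w\approx\mu_r\mu$ on average over $r$. By symmetry within blocks, for all distinct $r,i\notin L$,
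\begin{equation}\label{eq:rank}
\E\big\|\,\|w\|^2Q_{i\cdot}-\|Q\|w_iw\,\big\|^2\to0,\qquad\E(\|w\|^2-\|Q\|)_+\to0 .
\end{equation}

\emph{Step 3: $w_i$ is a monotone function of its cavity field.} Fix $\eps>0$. For $i\notin L\cup\{r\}$ put
\[
w^i=\E_iw,\qquad\rho_i=\|w^i\|,\qquad h_i=\sum_jJ_{ij}w^i_j .
\]
Let $\nu^i$ be the conditional law of $w_i$ given the entries outside row $i$. Put $f_i(x)=\E f_{\nu^i}(x+\eps Z)$, where the expectation is over $Z$ only. The derivatives of $f_i$ are bounded in terms of $\eps$. Since $f_{\nu^i}$ is bounded and monotone, the squared Gaussian $L^2$ distance between $f_i$ and $f_{\nu^i}$ is at most $C\eps$.

Condition on the entries outside row $i$, and suppose $\rho_i\ge\eps$. We apply Lemma \ref{lem:mono} with $g$ equal to row $i$ and
\[
\Phi=\E[F(J^1)\mid J],\quad G_j=\E[\one\{\{i,j\}\notin I\}Y_{ij}(J^1)\mid J],\quad\omega=w_i,\quad u=(w^i_j)_{j\ne i},\quad\kappa=\|\E_iQ\|/\rho_i^2 .
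\]
As a function of a real vector $g$, $\Phi$ is convex with subgradient $G$, and $|G_j-Q_{ij}|\le K/n$. By \eqref{eq:stable} and \eqref{eq:rank}, $\kappa\in[1/2,\eps^{-2}]$ outside an event of vanishing probability. Each term of \eqref{eq:hyp} tends to zero in mean on $\{\rho_i\ge\eps\}$:
\begin{itemize}
\item For the first, average Lemma \ref{lem:entry}(b) over a $K$-copy. This is a contraction in $L^2$. It commutes with $\E_e$ and sends $J_e\E_eY_e$ to $(1-K/n)J_e\E_eQ_e$.
\item The second is handled by \eqref{eq:rank} and \eqref{eq:stable}.
\item The third is at most $1/K+o(1)$ by Step 1, because the entry $\{i,j\}$ belongs to row $j$.
\item For the fourth, $\E|g\cdot G|\le C+2K/\sqrt n$ by Lemma \ref{lem:entry}(a).
\end{itemize}
It follows that, on $\{\rho_i\ge\eps\}$ and outside an event of vanishing probability,
\begin{equation}\label{eq:cavity}
\E_i\big(f_i(h_i/\rho_i)-w_i\big)^2\le2C\eps .
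\end{equation}
Otherwise we could choose a sequence of values of the conditioning along which \eqref{eq:hyp} holds and \eqref{eq:cavity} fails. Along the subsequence from Lemma \ref{lem:mono}, $\nu^i$ converges to the law of $f(Z)$. The left side of \eqref{eq:cavity} then has limit at most $C\eps$, a contradiction.

Let $\chi$ be continuous with values in $[0,1]$, zero on $[0,\eps]$ and one on $[2\eps,\infty)$. Put $y_i=\chi(\rho_i)f_i(h_i/\rho_i)$, and $y_i=0$ on $L\cup\{r\}$. By \eqref{eq:stable}, $\frac1n\sum_i\E[w_i^2\one\{\rho_i<2\eps\}]\le9\eps^2+o(1)$. Together with \eqref{eq:cavity} this gives
\begin{equation}\label{eq:yw}
\E\|y-w\|^2\le C\eps+o(1).
\end{equation}

We also need
\begin{equation}\label{eq:ystable}
\E\|y-\E_iy\|^2\to0 .
\end{equation}
Resample row $i$, and let $j\ne i$. By \eqref{eq:stable} and Jensen's inequality, $w^j$ changes by $o(1)$ in mean square norm. It is independent of row $j$, so $\rho_j$ and $h_j$ change by $o(1)$ in probability. The old and new values of $w_j$ couple the two versions of $\nu^j$, so $\nu^j$ changes by $o(1)$ in $W_2$. Finally, $y_j$ is a bounded continuous function of $(\rho_j,h_j,\nu^j)$, and $h_j$ is tight. This proves \eqref{eq:ystable}.

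\emph{Step 4: $\nu^i$ is close to the empirical law of $w$ in its block.} Let $\psi$ be Lipschitz, and let $j,l\ne r$ be distinct nodes of one block. Put $P_j=\E_j\psi(w_j)$ and $P_{jl}=\E_j\psi(\E_lw_j)$. The variable $P_{jl}$ depends only on the entries outside rows $j$ and $l$. Exchanging the two nodes shows that $P_{jl}=P_{lj}$. By \eqref{eq:stable}, $P_j-P_{jl}\to0$ in $L^2$. So all the $P_j$ in a block agree up to $o(1)$.

Given the entries outside rows $j$ and $l$, the variables $\psi(\E_lw_j)$ and $\psi(\E_jw_l)$ are independent, with common mean $P_{jl}$. Therefore $\E[(\psi(w_j)-P_i)(\psi(w_l)-P_i)]\to0$ for $i\ne r$ in the same block. Averaging over $j,l$ shows that the block average of $\psi(w_j)$ is $P_i+o(1)$ in $L^2$. By compactness, the $W_2$ distance between $\nu^i$ and the empirical law of the block tends to zero in probability. In particular,
\begin{equation}\label{eq:self}
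\frac1n\sum_i\Gamma(\nu^i)-\Gamma(w)\to0\quad\text{in probability.}
\end{equation}

\emph{Step 5: the energy.} The variable $y_i$ depends on $J_{ij}$ only through $h_i$. For a smooth function $\Psi$, Taylor's formula gives $\E[J_e\Psi(J_e)]=\E J_e^2\,(\E\Psi'(J_e)+O(\eta\sup|\Psi''|))$. Apply this to $\Psi=y_iy_j$ and sum over pairs:
\[
\frac1n\E[y^TJy]=\frac2n\sum_i\E\Big[\chi(\rho_i)\,f_i'(h_i/\rho_i)\,\frac{\ip{w^i}y}{\rho_i}\Big]+o(1).
\]
By \eqref{eq:ystable} we may replace $y$ by $\E_iy$ on the right. Then only $h_i$ depends on row $i$. The central limit theorem and Gaussian integration by parts give, uniformly on $\{\rho_i\ge\eps\}$,
\[
\E_if_i'(h_i/\rho_i)=\E_Z[Zf_i(Z)]+o(1)=\Gamma(\nu^i)+O(\sqrt\eps)+o(1).
\]
Also $|\ip{w^i}{\E_iy}/\rho_i-\rho_i|\le\|\E_i(y-w)\|$ and $|\chi(\rho_i)\rho_i-\rho_i|\le2\eps$. With \eqref{eq:stable}, \eqref{eq:yw} and \eqref{eq:self}, we get
\[
\frac1n\E[y^TJy]=2\,\E[\|w\|\Gamma(w)]+O(\sqrt\eps)+o(1).
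\]
By Lemma \ref{lem:lead}(c) and \eqref{eq:yw}, replacing $y$ by $w$ on the left costs $O(\sqrt\eps)+o(1)$. Let $\eps\to0$.
\end{proof}

\subsection{Lemma \ref{lem:mono}}\label{app:mono}

\begin{proof}
Assume $\E\Phi=0$. Pass to a subsequence on which $\kappa$ converges and $\|u\|\to\rho$. Let $s_j^2=\E g_j^2$ and $\chi_j=g_j/s_j$. Let $v$ be the Euclidean unit vector proportional to $(s_ju_j)_j$, and put $h=v\cdot\chi$. Then $h=(1+o(1))\,g\cdot u/\|u\|$, and $h$ converges in law to $Z$.

\emph{Step 1: $\Phi$ is nearly a function of $h$.} By the first two terms of \eqref{eq:hyp},
\begin{equation}\label{eq:grad}
\sum_j\E(\Phi-\E_j\Phi-\kappa u_jg_j\E_j\omega)^2\to0 .
\end{equation}
Let $P$ and $\Omega$ be the projections of $\Phi$ and $\omega$ on the multilinear polynomials in $\chi$. Let $\Pi_j$ project, in coordinate $j$, on the orthogonal complement of $1$ and $\chi_j$. It annihilates $\E_j\Phi$ and $g_j\E_j\omega$. So \eqref{eq:grad} gives $\E(\Phi-P)^2\le\sum_j\E(\Pi_j\Phi)^2\to0$. Projecting \eqref{eq:grad} on multilinear polynomials and using the third term of \eqref{eq:hyp} gives
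\[
\sum_j\E(\partial_jP-\kappa s_ju_j\Omega)^2\to0 .
\]

This expression depends only on the coefficients of $P$ and $\Omega$. It is therefore unchanged if $\chi$ is replaced by a standard Gaussian vector $z$. So $\nabla P(z)$ is bounded in $L^2$, and its component orthogonal to $v$ tends to zero. By the Gaussian Poincar\'e inequality, $P(z)-\E[P(z)\mid v\cdot z]\to0$ in $L^2$. As functions of $v\cdot z$, these conditional expectations are bounded in the Gaussian Sobolev space $W^{1,2}$. Along a subsequence they converge in $L^2$ to a continuous function $\varphi$. Write $\varphi=\sum_kc_k\mathrm{He}_k$ in Hermite polynomials.

The multilinear part of $\mathrm{He}_k(v\cdot z)$ is $k!\,e_k(v_1z_1,v_2z_2,\dots)$, where $e_k$ is the elementary symmetric polynomial. So for large fixed $k_1$, the polynomial $P$ is close in $L^2$ to $\sum_{k\le k_1}c_k\,k!\,e_k$. This also holds with input $\chi$. Now $\sum_jv_j^2\chi_j^2\to1$ in probability and $\max_j|v_j\chi_j|\to0$. Newton's identities give $k!\,e_k(v_1\chi_1,v_2\chi_2,\dots)-\mathrm{He}_k(h)\to0$ in probability. Letting $k_1\to\infty$ and using the continuity of $\varphi$, we obtain
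\begin{equation}\label{eq:ridge}
\Phi(g)-\varphi(h)\to0\quad\text{in probability.}
\end{equation}

\emph{Step 2: $\varphi$ is convex and $\omega$ is a multiple of its derivative.} Fix $t\in\mathbb R$. To form $g^t$, redraw each coordinate with probability $|t|\eta$ from the law with relative density $1+\mathrm{sign}(t)u_jg_j/\eta$. The law of $g^t$ has density $\prod_j(1+tu_jg_j)$, which is bounded in $L^2$. So \eqref{eq:ridge} also holds at $g^t$.

Given $g$, the variable $(g^t-g)\cdot G(g)$ has mean $-|t|\eta\,g\cdot G+t\sum_js_j^2u_jG_j$. Its conditional variance has expectation $O(|t|\eta)$. By \eqref{eq:hyp}, it equals $t\kappa\rho^2\omega+o(1)$ in probability. In the same way, $h(g^t)=h+t\rho+o(1)$. Convexity gives $\Phi(g^t)\ge\Phi(g)+(g^t-g)\cdot G(g)$. Hence any subsequential limit $(Z,\omega_\infty)$ of $(h,\omega)$ satisfies
\[
\varphi(Z+t\rho)\ge\varphi(Z)+t\rho\cdot\kappa\rho\,\omega_\infty\quad\text{almost surely.}
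\]
This holds for all rational $t$ simultaneously, and by continuity for all $t$. Thus the continuous function $\varphi$ has a supporting line at almost every point. It is therefore convex, and $\omega_\infty=\varphi'(Z)/(\kappa\rho)$ almost surely.
\end{proof}

\subsection{Lemma \ref{lem:strict}}

\begin{proof}
Fix a profile $(\nu_\ell)$. With the limiting weights $\alpha_\ell$, put $f_\ell=f_{\nu_\ell}$, $\rho^2=\sum_\ell\alpha_\ell\E f_\ell(Z)^2$ and $\Gamma=\sum_\ell\alpha_\ell\Gamma(\nu_\ell)$. Let $u^0$ vanish on $L$ and list the values of $f_\ell$ at evenly spaced Gaussian quantiles in block $\ell$. Let $\mathcal P$ be the set of its permutations within blocks. We show that
\begin{equation}\label{eq:slepian}
\limsup\frac1n\E\max_{u\in\mathcal P}u^TWu\le2\rho\Gamma,\quad\text{strictly if the profile is unstable.}
\end{equation}
This suffices. A vector whose profile is within $\eps$ of $(\nu_\ell)$ is within $O(\eps)+o(1)$ of $\mathcal P$. Lemma \ref{lem:lead}(b,c) then transfers \eqref{eq:slepian} to $J$ and to all such vectors, with error $O(\eps)+o(1)$ in $L^1$. Cover the given compact set by finitely many balls on which the inequality stays strict, and let $\mathcal U$ be their union. Cover the whole space of profiles by finitely many balls of arbitrarily small radius.

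The case $\rho=0$ is trivial, so rescale to $\rho=1$. At a cost of $o(n)$ we may assume $\|u\|=1$ on $\mathcal P$, and add a Gaussian diagonal to $W$ so that $\frac12u^TWu$ has covariance $\frac n2\ip u{u'}^2$. Fix $s_0\in[0,1)$ and $\zeta>0$. Let $(\theta_k)_{k\ge1}$ be a Poisson process of intensity $e^{-\zeta\theta}d\theta$. For independent identically distributed marks $R_k$ it satisfies
\[
\E\max_k(\theta_k+R_k)-\E\max_k\theta_k=\zeta^{-1}\log\E e^{\zeta R_1}.
\]
Let $Z_0,Z_1,\dots$ be standard Gaussian variables and $z_0,z_1,\dots$ standard Gaussian vectors, all independent. Compare the two processes, indexed by $(u,k)$,
\[
\tfrac12u^TWu+\sqrt{n/2}\,\Big(s_0Z_0+\sqrt{1-s_0^2}\,Z_k\Big)\qquad\text{and}\qquad\big(\sqrt{s_0}\,z_0+\sqrt{1-s_0}\,z_k\big)\cdot u .
\]
Their covariances are $\frac n2(\ip u{u'}^2+s^2)$ and $n\ip u{u'}s$, where $s=1$ if $k=k'$ and $s=s_0$ otherwise. The variances are equal, and the first covariance is at least the second. By Slepian's inequality, after $\theta_k$ is added to both, the first process has the smaller expected maximum.

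Let $\varphi_\ell(x)=\int_0^xf_\ell$. In the second process, bound each coordinate by $xu_i\le\varphi_\ell(x)+\varphi_\ell^*(u_i)$. The convex conjugate satisfies $\varphi_\ell^*(f_\ell(x))=xf_\ell(x)-\varphi_\ell(x)$, and its sum over coordinates is the same for all $u\in\mathcal P$. With $Z=\sqrt{s_0}Z_0+\sqrt{1-s_0}Z_1$, half of the left side of \eqref{eq:slepian} is at most
\[
\Gamma+\sum_\ell\alpha_\ell\Big(\frac1\zeta\E\log\E\big[e^{\zeta\varphi_\ell(Z)}\mid Z_0\big]-\E\varphi_\ell(Z)\Big)-\frac{\zeta(1-s_0^2)}4 .
\]
Put $\Psi(s)=\sum_\ell\alpha_\ell\E[f_\ell(Z)f_\ell(Z')]$, where $Z,Z'$ are standard Gaussians with correlation $s$. The Hermite expansion gives $\sum_\ell\alpha_\ell\E\,\mathrm{Var}(\varphi_\ell(Z)\mid Z_0)=\int_{s_0}^1\Psi(s)\,ds$. As $\zeta\to0$, the bound is therefore
\[
\Gamma+\frac\zeta2\int_{s_0}^1(\Psi(s)-s)\,ds+O(\zeta^2).
\]
This proves the weak inequality in \eqref{eq:slepian}. The inequality is strict if the integral is negative for some $s_0$.

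In case (i), $\Psi(s)=\sum_{k\ge1}\hat f_k^{\,2}s^k$, where the $\hat f_k$ are the normalized Hermite coefficients and $\sum_k\hat f_k^{\,2}=1$. A bounded nonzero function is not linear, so $\Psi(s)<s$ on $(0,1)$. Take $s_0=0$.

In case (ii), some $f_\ell$ jumps from $-1$ to $1$ at a finite point. Then $1-\Psi(s)\ge c\sqrt{1-s}$ near $s=1$, and so $\Psi(s)<s$ for $s<1$ close to one. Take $s_0$ close to one.
\end{proof}

\end{document}
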